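\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{Global Practical Stability and Sampling Thresholds of\\
Model Predictive Path Integral Control with an Adaptive\\
Sample Count for Linear Time-Invariant Systems}
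\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Model Predictive Path Integral (MPPI) control of unconstrained
Linear Time-Invariant (LTI) systems with quadratic cost, Gaussian process
noise, and a linear or bounded warm start. Existing finite-sample
certificates for this loop hold on a compact set and for a finite time. We
remove both restrictions by changing only the number of rollouts: sampling
continues until the weights pass a scalar test. The sample count is then
random and has no deterministic upper bound.

First, we prove that this controller is practically exponentially stable in
mean square, from every initial condition and for all time, if and only if
the infinite-sample closed-loop matrix is Schur. The exponential decay rate
is that of the infinite-sample loop, and there is no confidence floor.

Second, we locate the threshold for a finite mean sample count. Let $\Theta$
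be the largest ratio, over all directions, of the stationary variance of the
infinite-sample update to the sampling variance. If $\Theta<1$ and the test
level exceeds an explicit value, the mean count is bounded in time. If
$\Theta>1$, it becomes infinite for every stopping rule whose error is
sublinear in the state. With the Riccati terminal cost, a large sampling
covariance gives stability and $\Theta<1$ for every stabilizable and
detectable problem.

Third, each real unstable pole imposes a signal-to-noise inequality on every
stabilizing rule with bounded mean count, accurate or not. For plants with
one such pole and all other poles stable, under the shift warm start and with
freely chosen cost weights and temperature, its constant is exact.
\end{abstract}

% -----------------------------------------------------------------------
\section{Introduction}
% -----------------------------------------------------------------------

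Model Predictive Path Integral (MPPI)
control~\cite{williams2017,williams2018} perturbs a nominal input sequence
with Gaussian noise, simulates each perturbed sequence, and averages the
perturbations with weights that decay exponentially in the cost. It uses only
cost evaluations, and these can be run in parallel.

The update is a convex combination of the perturbations. With $M$ samples it
therefore moves the plan by at most about $\sqrt{2\log M}$ standard
deviations in any given direction. Gaussian process noise eventually calls
for a larger correction than any fixed $M$ can supply. This raises two
questions. Can the controller tell from its own rollouts when it has sampled
enough to remain stable forever? If so, is the average number of rollouts
finite?

\subsection{Prior Work and the Remaining Gap}

\textbf{Finite-sample closed-loop guarantees.}
The closest work is that of Yoon and Kim~\cite{yoon2026lti}, who treat MPPI
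on an LTI plant as a perturbation of LQR. Their Theorem~1 bounds the expected
state norm on those paths that stay in a compact set up to a finite time. It
assumes a bounded warm start, a bounded applied control, and a small-gain
condition on the temperature bias, and its bound contains a floor caused by
sampling failures. They study nonlinear plants in~\cite{yoon2026nl}. Lei,
Ne\v{s}i\'c and Pu~\cite{lei2026} prove semi-global practical recurrence for
deterministic nonlinear plants with bounded inputs. Yan~\cite{yan2026}
bounds the finite-horizon exit probability for noise-free linear plants with
a linear warm start.

\textbf{The infinite-sample loop.}
Yi et al.~\cite{yi2024} analyze the infinite-sample update as an optimizer,
and Fiedler and Borghi~\cite{fiedler2026} give finite-sample error bounds for
the MPPI iteration. Ito, Honda and Wasa~\cite{ito2026} and Yan~\cite{yan2026}
derive the linear system formed by the plant and the nominal sequence, which
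we use below. Ito et al.\ also show that it is stable for a large sampling
covariance. Other controllers compute part of the input from the
model~\cite{ito2026} or apply feedback inside the rollouts~\cite{pan2026}. We
keep the plain weighted average.

\textbf{Sample sizes in importance sampling.}
Sampling until accumulated weight reaches a threshold is an established idea;
see Dagum et al.~\cite{dagum2000} and Le~Gland and
Oudjane~\cite{legland2004}. Agarwal et al.~\cite{agarwal2021} give an
asymptotically valid stopping rule. Chatterjee and
Diaconis~\cite{chatterjee2018} show that the required sample size is
typically exponential in a Kullback--Leibler divergence. They propose the
ratio of the largest weight to the total weight as a diagnostic, and its
reciprocal is the effective sample size of Huggins and
Roy~\cite{huggins2019}. Our test is this diagnostic with a cost-dependent
threshold.

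\textbf{Limits on stabilization.}
The need for an unbounded controller range under unbounded noise is familiar
from quantized control~\cite{nair2004}. The factor $a^2-1$ in
Theorem~\ref{thm:pole} also appears in stabilization over a channel with a
signal-to-noise constraint~\cite{braslavsky2007}.

\textbf{The open problem.}
For the plain update with finitely many samples, the guarantees above are
neither global in the state nor valid for all time. They also leave open how
much sampling such a guarantee requires.

\subsection{Contributions}

Throughout, the plant is unconstrained and LTI, the cost is quadratic, the
noise and samples are Gaussian, and the warm start is linear up to a bounded
term.
\begin{enumerate}
\item \textbf{Global stability for all time (Theorem~\ref{thm:stability}).}
If the sample count passes the test~\eqref{eq:test} at a level $r\ge1$, the
loop is globally practically exponentially stable in mean square exactly when
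the infinite-sample matrix is Schur. Sampling adds a floor of order
$r^{-1/2}$. Proposition~\ref{prop:iss} specializes this to the setting
of~\cite{yoon2026lti} and recovers a localized bound for fixed $M$.

\item \textbf{Threshold for the mean sample count
(Theorem~\ref{thm:budget}).}
When that matrix is Schur, one Lyapunov equation determines a number
$\Theta$. The mean count is bounded if $\Theta<1$ and $r$ is large enough. If
$\Theta>1$, it is eventually infinite for every rule with sublinear error.

\item \textbf{Every stabilizable plant (Corollary~\ref{cor:all}).}
With a detectable stage cost and the Riccati terminal cost, a large sampling
covariance gives stability and a bounded mean count. The average cost can be
brought arbitrarily close to the LQR optimum.

\item \textbf{A limit for all rules (Theorem~\ref{thm:pole}).}
Each real unstable pole that is not a pole of the warm start gives a
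necessary condition for stabilization with bounded mean count. With one such
pole, all others stable, and the shift warm start, the strict form of the
condition is sufficient for suitable cost weights and temperature.
\end{enumerate}

% -----------------------------------------------------------------------
\section{Problem Formulation}
% -----------------------------------------------------------------------

Write $\|v\|_S^2=v^\top Sv$ and $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. For
matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{\mathrm F}$ is the
Frobenius norm. The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\R^n,\quad u_k\in\R^m .
\end{equation}
A plan $U=(u_0,\dots,u_{N-1})\in\R^d$, with $d=mN$, has cost
\[
J(x,U)=\sum_{i=0}^{N-1}\bigl(\|\hat x_i\|_Q^2+\|u_i\|_R^2\bigr)
+\|\hat x_N\|_P^2,\qquad \hat x_0=x,\quad \hat x_{i+1}=A\hat x_i+Bu_i,
\]
where $Q,P\succeq0$ and $R\succ0$. There are matrices $H\succ0$ and $F$ with
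\[
J(x,U)=U^\top HU+2x^\top FU+J(x,0)=J^*(x)+\|U-\Xi x\|_H^2,
\qquad \Xi:=-H^{-1}F^\top ,
\]
and $J^*(x)\ge0$. Let $S_0$ select the first block of a plan.

At state $x$, with nominal plan $\bar U$ and temperature $\lambda>0$, the
MPPI update from $M$ samples is
\begin{equation}\label{eq:mppi}
\hat\mu^{(M)}=\frac{\sum_{j\le M}\omega(\cE^{(j)})\,\cE^{(j)}}
{\sum_{j\le M}\omega(\cE^{(j)})},\qquad
\omega(\cE):=e^{-J(x,\bar U+\cE)/\lambda}\in(0,1].
\end{equation}
At time $k$ the controller uses $M_k$ samples. We call the resulting update
$\hat\mu_k$ and set $\hat U_k=\bar U_k+\hat\mu_k$ and $u_k=S_0\hat U_k$. The
closed-loop state is $\zeta_k=(x_k,\bar U_k)$, with $\zeta_0$ deterministic.
Let $\cF_k$ be generated by all samples and disturbances of times before $k$.

\begin{assumption}[Noise and Sampling]\label{ass:noise}
The disturbances $w_k\sim\cN(0,\Sigma_w)$ and the samples
$\cE_k^{(j)}\sim\cN(0,\Sigma)$, for $k\ge0$ and $j\ge1$, are mutually
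independent, with $\Sigma_w\succ0$ and $\Sigma\succ0$.
\end{assumption}

\begin{assumption}[Warm Start]\label{ass:warm}
For a fixed matrix $L$, $\bar U_{k+1}=L\hat U_k+b_k$, where $b_k$ is
$\cF_{k+1}$-measurable and $\|b_k\|\le\bar b<\infty$.
\end{assumption}

\begin{remark}
The choices $L=0$ and $\Sigma=I_N\otimes\Sigma_\epsilon$ cover the sampler
and the bounded warm start of~\cite{yoon2026lti}. The usual \emph{shift warm
start} has $b_k=0$ and $L(u_0,\dots,u_{N-1})=(u_1,\dots,u_{N-1},0)$.
\end{remark}

The next assumption is used only in Proposition~\ref{prop:iss} and
Corollary~\ref{cor:all}.

\begin{assumption}[DARE Terminal Cost]\label{ass:dare}
The pair $(A,B)$ is stabilizable, $(A,Q^{1/2})$ is detectable, and $P$ is the
stabilizing solution of the discrete algebraic Riccati equation (DARE). We
put $\tilde R=R+B^\top PB$, $K=\tilde R^{-1}B^\top PA$,
$A_{\mathrm{cl}}=A-BK$ and $V(x)=\|x\|_P^2$.
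\end{assumption}

\begin{definition}[Sample Rules]\label{def:rule}
A \emph{rule} chooses almost surely finite counts $M_k\ge1$ such that
$\{M_k\le M\}$ is determined by $\cF_k$ and $\cE_k^{(1)},\dots,\cE_k^{(M)}$.
Fix $r\ge1$, and let $J_j$ be the cost of the $j$th rollout. A count $M$ is
\emph{certified} if
\begin{equation}\label{eq:test}
\sum_{j\le M}e^{-(J_j-J_{\min})/\lambda}\ \ge\
r\Bigl(1+\frac{J_{\min}}{\lambda}\Bigr),\qquad J_{\min}:=\min_{j\le M}J_j .
\end{equation}
A rule is certified if every $M_k$ is certified. The \emph{earliest rule}
stops at the first certified count.
\end{definition}

The left side of~\eqref{eq:test} is the normalizer that MPPI implementations
already compute. The function $\psi(\omega)=\omega(1+\log(1/\omega))$ is
increasing on $(0,1]$ and satisfies $\omega\le\psi(\omega)\le1$. In terms of
the weights $\omega_j=\omega(\cE^{(j)})$, the test reads
\begin{equation}\label{eq:test2}
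\sum_{j\le M}\omega_j\ge r\max_{j\le M}\psi(\omega_j).
\end{equation}
In particular it holds once $\sum_{j\le M}\omega_j\ge r$, so almost surely
all large counts are certified.

% -----------------------------------------------------------------------
\section{Main Results}
% -----------------------------------------------------------------------

We first bound the error and the sample count of one update. We then pass to
the closed loop, treating stability first and the sample requirement second.

\subsection{Approximation of the Infinite-Sample Update}

Fix $\zeta=(x,\bar U)$ and define
\[
z=\Xi x-\bar U,\qquad \Gamma=\tfrac\lambda2H^{-1},\qquad
\Sigma_*=(\Sigma^{-1}+\Gamma^{-1})^{-1},\qquad G=\Sigma_*\Gamma^{-1}.
\]
Note that $\Sigma_*\preceq\Sigma$ and $\Sigma_*\preceq\Gamma$. Let $p$ be the
density of $\cN(0,\Sigma)$ and let $Z=\E\,\omega(\cE)$. Completing the
square, as in~\cite{yi2024,yoon2026lti}, shows that the tilted law
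$\pi=\omega p/Z$ is
\[
\pi=\cN(\mu,\Sigma_*),\qquad \mu=Gz .
\]
Thus $\mu$ is the infinite-sample update. Along the closed loop we write
$\mu_k$ for its value at $\zeta_k$, and $e_k=\hat\mu_k-\mu_k$ for the
sampling error.

\begin{lemma}[State-Independent Error at Certified Counts]\label{lem:error}
Under Assumption~\ref{ass:noise}, for every $\zeta$, $r\ge1$, $t>0$, and
$\theta$ with $\|\theta\|_{\Sigma_*}=1$,
\begin{equation}\label{eq:tail}
\Pb\bigl(\theta^\top(\hat\mu^{(M)}-\mu)\ge t
\text{ for some certified }M\bigr)\le15\,e^{-rt^2/120}.
\end{equation}
Consequently every certified rule satisfies
\begin{equation}\label{eq:second}
\E[e_ke_k^\top\mid\cF_k]\preceq\frac{529}{r}\,\Sigma_* .
\end{equation}
\end{lemma}

\begin{proof}
We use one supermartingale for each range of the best observed cost and then
sum over ranges, a standard scheme for time-uniform
bounds~\cite{howard2021}. Put $Y=\theta^\top(\cE-\mu)$ and
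$s=\|\cE-z\|_{\Gamma^{-1}}$, so that $J/\lambda=J^*/\lambda+s^2/2$. For an
integer $i\ge0$ let $\tau_i=\sqrt{2i}$ and $v=e^{i-s^2/2}$. Then $v$ is a
constant multiple of $\omega$, and $v\le1$ exactly when $s\ge\tau_i$.

\emph{Step 1: a shift inequality.}
Let $h\ge0$. Multiplying $\pi$ by $e^{hY-h^2/2}$ translates it by
$h\Sigma_*\theta$. This translation changes $s$ by at most $h$, because
$\|\Sigma_*\theta\|_{\Gamma^{-1}}\le\|\Sigma_*\theta\|_{\Sigma_*^{-1}}=1$.
Since $vp$ is proportional to $\pi$,
\begin{equation}\label{eq:shift}
\E[v\,e^{hY-h^2/2};\,v\le1]\le\E[v;\,s\ge\tau_i-h]
\le\E[v;\,v\le1]+e^{h\tau_i}\,\Pb(v>1).
\end{equation}
The second inequality holds because $1<v\le e^{h\tau_i}$ when
$\tau_i-h\le s<\tau_i$.

\emph{Step 2: a supermartingale.}
Take $\gamma\in(0,1]$ and $c\ge0$ with $\gamma e^{h\tau_i-c}\le1$, and set
\[
f=\exp\bigl(\gamma v\,(hY-h^2/2-c)\bigr)\,\one_{\{v\le1\}} .
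\]
Convexity gives $e^{\kappa X}\le1+\kappa(e^X-1)$ for $\kappa\in[0,1]$. Taking
$\kappa=\gamma v$ and using~\eqref{eq:shift},
\[
\E f\le\Pb(v\le1)+\gamma(e^{-c}-1)\E[v;\,v\le1]
+\gamma e^{h\tau_i-c}\,\Pb(v>1)\le1 .
\]
Hence $\prod_{j\le M}f_j$ is a nonnegative supermartingale starting at $1$.
By Ville's maximal inequality, it ever reaches a level $e^{u}$ with
probability at most $e^{-u}$.

\emph{Step 3: one range.}
Let $\mathcal D_i$ be the event that some certified $M$ has
$\theta^\top(\hat\mu^{(M)}-\mu)\ge t$ and
$\beta:=\min_{j\le M}s_j^2/2\in[i,i+1)$. For such an $M$, we have $v_j\le1$
for all $j\le M$. Since $J^*\ge0$ and $e^{-\beta}(1+\beta)$ is decreasing,
the test gives
\[
\sum_{j\le M}v_j\ge r e^{i-\beta}(1+\beta)\ge r(2+i)/e .
\]
Also $\sum_{j\le M}v_jY_j\ge t\sum_{j\le M}v_j$. Whenever
$I:=\gamma(ht-h^2/2-c)>0$, Step~2 therefore yields
$\Pb(\mathcal D_i)\le\exp(-r(2+i)I/e)$. We choose the parameters as follows.
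\begin{itemize}
\item[(a)] If $\tau_i\le t/2$, take $(h,\gamma,c)=(t/2,\,1,\,t\tau_i/2)$.
Then $I\ge t^2/8$.
\item[(b)] If $t/2<\tau_i\le1/t$, take $(h,\gamma,c)=(t,\,1/e,\,0)$. Then
$I=t^2/(2e)\ge t^2/8$.
\item[(c)] If $\tau_i>\max\{t/2,1/t\}$, take
$(h,\gamma,c)=(1/\tau_i,\,1/e,\,0)$. Then $I\ge t/(2e\tau_i)$.
\end{itemize}

\emph{Step 4: summation.}
Put $y=rt^2/(16e^2)$. Cases (a) and (b) contribute at most
\[
\sum_{i\ge0}e^{-2ey(2+i)}=\frac{e^{-2ey}}{e^{2ey}-1}\le\frac{e^{-y}}{2ey}.
\]
In case (c), $2+i\ge\tau_i^2/2$ and $\tau_i>t/2$ give
$r(2+i)I/e\ge rt\tau_i/(4e^2)\ge y+rt\tau_i/(8e^2)$. This case has $i\ge1$,
so it contributes at most
\[
e^{-y}\int_0^\infty e^{-rt\sqrt{2u}/(8e^2)}\,du
=\frac{64e^4}{r^2t^2}\,e^{-y}\le\frac{4e^2}{y}\,e^{-y}.
\]
The probability in~\eqref{eq:tail} is thus at most $\min\{1,30e^{-y}/y\}$.
This is at most $15e^{-y}$, as one sees by treating $y\ge2$ and $y<2$
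separately. Since $16e^2<120$, we obtain~\eqref{eq:tail}.

Finally, apply~\eqref{eq:tail} conditionally on $\cF_k$ to $\pm\theta$:
\[
\E[(\theta^\top e_k)^2\mid\cF_k]\le\int_0^\infty
\min\{1,30e^{-ru/120}\}\,du=\frac{120(1+\log30)}{r}\le\frac{529}{r}.\qedhere
\]
\end{proof}

\begin{remark}
The term $J_{\min}/\lambda$ in the test cannot simply be dropped. Let $d=1$
and let $|z|$ be large. With probability at least a fixed power of $1/|z|$,
the first $\lceil2r\rceil$ samples lie so close to $0$ that their weights
agree within a factor of two. They then pass a test with constant threshold
$r$, although the error has order $|z|$. This is incompatible with a
state-independent Gaussian tail.
\end{remark}

\begin{lemma}[Mean Count of the Earliest Rule]\label{lem:upper}
Suppose Assumption~\ref{ass:noise} holds. Fix $\zeta$, and let
$\nu=\|\mu\|_{\Sigma^{-1}}$ and $\bar r=r(1+J(x,\bar U)/\lambda)$. The first
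certified count $M^\circ$ satisfies
\[
\E M^\circ\le4D\exp\Bigl(\tfrac12\bigl(\nu+\sqrt{2\log\bar r}\bigr)^2\Bigr),
\qquad D:=\det(I+2\Sigma H/\lambda)^{1/2}.
\]
\end{lemma}

\begin{proof}
The product $\omega p$ is maximal at $\mu$. Hence $\omega(\mu)\ge\omega(0)$
and $\nabla\log\omega(\mu)=\Sigma^{-1}\mu$. Concavity of $\log\omega$ gives
\[
\log\omega(\cE)\le\log\omega(\mu)+\mu^\top\Sigma^{-1}(\cE-\mu).
\]
Under $\pi$ the last term is a centered Gaussian of variance at most $\nu^2$.
Put $y=\sqrt{2\log\bar r}$ and $\ell=\min\{1,\omega(\mu)e^{\nu y}\}$. Then
\[
\pi(\omega>\ell)\le\tfrac12e^{-y^2/2}=\frac1{2\bar r},\qquad
r\bigl(1+\log(1/\ell)\bigr)\le\bar r .
\]
Let $c=r\psi(\ell)$ and
$\xi_j=\omega_j-r\psi(\omega_j)\one_{\{\omega_j>\ell\}}$. These variables are
i.i.d.\ and bounded, with $\xi_j\le\ell\le c$ and
$\E\xi_j\ge Z-Z\bar r\,\pi(\omega>\ell)\ge Z/2$. Moreover
\[
r\max_{j\le M}\psi(\omega_j)\le c+\sum_{j\le M}
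r\psi(\omega_j)\one_{\{\omega_j>\ell\}},
\]
so by~\eqref{eq:test2} the count $M$ is certified whenever
$\sum_{j\le M}\xi_j\ge c$.

Let $M'\ge M^\circ$ be the first count at which this sum reaches $c$. Up to
that count the partial sums are at most $2c$. Wald's identity gives
$(Z/2)\,\E[M'\wedge M]\le2c$ for every $M$, and so
$\E M^\circ\le4c/Z$. It remains to insert
\[
c\le\bar r\,\omega(\mu)e^{\nu y},\qquad \bar r=e^{y^2/2},\qquad
Z=\frac{\omega(\mu)p(\mu)}{\pi(\mu)}=\frac{\omega(\mu)e^{-\nu^2/2}}{D}.
\qedhere
\]
\end{proof}

The lower bound is the classical estimate for a maximum of Gaussian
variables, applied at a stopping time.

\begin{lemma}[Mean Count of an Arbitrary Rule]\label{lem:lower}
Suppose Assumption~\ref{ass:noise} holds, and consider any rule with
$\E M_k<\infty$. Let $\cG$ be a sub-$\sigma$-field of
$\cF_k\vee\sigma(w_0,w_1,\dots)$. Then $\hat\mu_k$ is integrable and
\[
\bigl\|\E[\hat\mu_k\mid\cG]\bigr\|_{\Sigma^{-1}}^2\le2\log\E[M_k\mid\cG]
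\quad\text{almost surely}.
\]
\end{lemma}

\begin{proof}
The sample $\cE_k^{(j)}$ is independent of the $\sigma$-field generated by
$\cG$ and $\{M_k\ge j\}$. Since $\hat\mu_k$ is a convex combination of the
first $M_k$ samples, $\E\|\hat\mu_k\|\le\E M_k\,\E\|\cE\|<\infty$. For the
same reasons, for each $\theta$,
\[
e^{\theta^\top\E[\hat\mu_k\mid\cG]}
\le\E[e^{\theta^\top\hat\mu_k}\mid\cG]
\le\sum_{j\ge1}\E\bigl[\one_{\{M_k\ge j\}}e^{\theta^\top\cE_k^{(j)}}
\mid\cG\bigr]=\E[M_k\mid\cG]\,e^{\|\theta\|_\Sigma^2/2}.
\]
Take logarithms and the supremum over rational $\theta$.
\end{proof}

At a fixed state, a rule with bias $o(\nu)$ thus needs
$\exp((\frac12-o(1))\nu^2)$ samples on average. The coefficient $\frac12$ of
$\nu^2$ in Lemma~\ref{lem:upper} therefore cannot be lowered.

\subsection{Closed-Loop Practical Stability}

Since $\hat U_k=G\Xi x_k+(I-G)\bar U_k+e_k$, the closed loop is
\begin{equation}\label{eq:loop}
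\zeta_{k+1}=\cA\zeta_k+\cB e_k+(w_k,b_k),\qquad
\Sigma^{-1/2}\mu_k=\cC\zeta_k,
\end{equation}
where
\[
\cA=\begin{pmatrix}A+BS_0G\Xi&BS_0(I-G)\\ LG\Xi&L(I-G)\end{pmatrix},\quad
\cB=\begin{pmatrix}BS_0\\ L\end{pmatrix},\quad
\cC=\Sigma^{-1/2}\begin{pmatrix}G\Xi&-G\end{pmatrix}.
\]
Here $\cA$ is the infinite-sample matrix of~\cite{ito2026,yan2026}. Solving
the recursion gives
\begin{equation}\label{eq:solution}
\zeta_k=\cA^k\zeta_0+\eta_k
+\sum_{j<k}\cA^{k-1-j}\bigl((0,b_j)+\cB e_j\bigr),\qquad
\eta_k:=\sum_{j<k}\cA^{k-1-j}(w_j,0).
\end{equation}
Let $\Pi_k$ be the covariance of the Gaussian vector $\eta_k$. If $\cA$ is
Schur, then $\Pi_k$ increases to the solution of
\begin{equation}\label{eq:lyap}
\Pi=\cA\Pi\cA^\top+\mathrm{diag}(\Sigma_w,0).
\end{equation}

\begin{theorem}[Global Practical Exponential Stability in Mean Square]
\label{thm:stability}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:warm} hold. Fix $r\ge1$ and
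use any certified rule.

\textbf{(i) Sufficiency.} If $\cA$ is Schur, then for all $\zeta_0$ and all
$k\ge0$,
\begin{equation}\label{eq:main}
\|\zeta_k\|_{L^2}\le\|\cA^k\zeta_0\|+\sqrt{\tr\,\Pi}
+\bar b\sum_{j\ge0}\|\cA^j\|
+\frac{23}{\sqrt r}\sum_{j\ge0}\|\cA^j\cB\Sigma_*^{1/2}\|_{\mathrm F}.
\end{equation}

\textbf{(ii) Necessity.} Suppose there are $c,\Delta<\infty$ and
$\rho\in(0,1)$ with $\|\zeta_k\|_{L^2}\le c\rho^k\|\zeta_0\|+\Delta$ for all
$\zeta_0$ and $k$. Then $\|\cA^k\|\le c\rho^k$ for all $k$, so $\cA$ is
Schur.
\end{theorem}

\begin{proof}
By~\eqref{eq:second}, every matrix $W$ satisfies
$\|We_j\|_{L^2}\le23r^{-1/2}\|W\Sigma_*^{1/2}\|_{\mathrm F}$. Minkowski's
inequality in~\eqref{eq:solution} proves (i).

For arbitrary $\cA$ and fixed $k$, the same estimate bounds
$\|\zeta_k-\cA^k\zeta_0\|_{L^2}$ by a number $\Delta_k$ that does not depend
on $\zeta_0$. Under the hypothesis of (ii),
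$\|\cA^k\zeta_0\|\le c\rho^k\|\zeta_0\|+\Delta+\Delta_k$. Replace $\zeta_0$
by $t\zeta_0$, divide by $t$, and let $t\to\infty$.
\end{proof}

\subsection{ISS Interpretation}

We now state a practical input-to-state stability (ISS) bound in the
constants of~\cite{yoon2026lti}. Under Assumption~\ref{ass:dare}, these are
\[
\alpha_P=\lambda_{\min}(Q+K^\top RK),\quad
\alpha=\frac{\alpha_P}{\lambda_{\max}(P)},\quad
\kappa_\lambda=\|S_0(I-G)\|,\quad \beta_\infty=\kappa_\lambda\|\Xi\|,
\]
and the small-gain condition of that paper is
\begin{equation}\label{eq:smallgain}
2\|P\|\|B\|\|A_{\mathrm{cl}}\|\beta_\infty+\|P\|\|B\|^2\beta_\infty^2
\le\alpha_P/2 .
\end{equation}

\begin{proposition}[Practical ISS Bound]\label{prop:iss}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:dare} and~\eqref{eq:smallgain}
hold, with $L=0$, $\|\bar U_0\|\le\bar b$ and $\alpha_P>0$.

\textbf{(i)} Under any certified rule, for all $x_0$ and all $k\ge0$,
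\begin{equation}\label{eq:iss}
\sqrt{\E V(x_k)}\le\Bigl(1-\frac\alpha2\Bigr)^{k/2}\sqrt{V(x_0)}
+\sqrt{\frac{2\,\tr(P\Sigma_w)}{\alpha}}
+\frac4\alpha\Bigl(\|P^{1/2}B\|\kappa_\lambda\bar b
+17\sqrt{\frac{\lambda m}{r}}\Bigr).
\end{equation}

\textbf{(ii)} Let instead $M_k\equiv M$, and let $\mathcal H_T$ be the event
that $M$ is certified at all times $k<T$. For $k\le T$, the right side
of~\eqref{eq:iss} bounds $(\E[V(x_k)\one_{\mathcal H_T}])^{1/2}$. For fixed
$\zeta_0$, $r$ and $T$, $\Pb(\mathcal H_T)\to1$ as $M\to\infty$.
\end{proposition}

\begin{proof}
(i) The DARE gives
\begin{equation}\label{eq:bellman}
\|x\|_Q^2+\|u\|_R^2+V(Ax+Bu)=V(x)+\|u+Kx\|_{\tilde R}^2 .
\end{equation}
Hence the minimum of $J$ over $u_1,\dots,u_{N-1}$ is
$V(x)+\|u_0+Kx\|_{\tilde R}^2$. It follows that $S_0\Xi=-K$ and
$S_0H^{-1}S_0^\top=\tilde R^{-1}$. By~\eqref{eq:second} and
$\Sigma_*\preceq\Gamma$,
\begin{equation}\label{eq:inputerror}
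\E\|BS_0e_k\|_P^2\le\E\|S_0e_k\|_{\tilde R}^2
\le\frac{529}{r}\tr(\tilde RS_0\Gamma S_0^\top)=\frac{529\lambda m}{2r}.
\end{equation}
The plant obeys
\[
x_{k+1}=A_\lambda x_k+BS_0(I-G)\bar U_k+BS_0e_k+w_k,\qquad
A_\lambda:=A_{\mathrm{cl}}-BS_0(I-G)\Xi .
\]
Expanding the square and using~\eqref{eq:bellman} and~\eqref{eq:smallgain},
\[
V(A_\lambda x)\le V(A_{\mathrm{cl}}x)+\tfrac{\alpha_P}{2}\|x\|^2
\le V(x)-\tfrac{\alpha_P}{2}\|x\|^2\le\rho^2V(x),
\qquad\rho^2:=1-\alpha/2 .
\]
Solve the recursion and apply Minkowski's inequality in the $P$-norm. By
independence, the noise terms have total second moment at most
$\tr(P\Sigma_w)/(1-\rho^2)$. The other two inputs are amplified by at most
$1/(1-\rho)\le4/\alpha$. This gives~\eqref{eq:iss}.

(ii) Consider the certified rule that takes the first certified count not
below $M$. On $\mathcal H_T$ its trajectory agrees with the fixed-$M$
trajectory up to time $T$, which proves the bound. By (i), its state
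satisfies $\E\|\zeta_k\|^2\le C$ with $C$ independent of $k$ and $M$.

For a radius $\varrho$, let $\underline Z>0$ be the minimum of the continuous
function $Z$ on $\{\|\zeta\|\le\varrho\}$. If $M\underline Z\ge2r$,
Chernoff's bound for variables in $[0,1]$ gives
$\Pb(\sum_{j\le M}\omega_j<r)\le e^{-M\underline Z/8}$ on that ball. The two
loops agree until the first failed test, so
$\Pb(\mathcal H_T^c)\le T(C/\varrho^2+e^{-M\underline Z/8})$. Let
$M\to\infty$ and then $\varrho\to\infty$.
\end{proof}

\begin{remark}
Bound~\eqref{eq:iss} has the decay rate of~\cite[Theorem~1]{yoon2026lti}, but
no localization event, final time, control bound or confidence floor. Its
sampling term does not depend on the horizon $N$. Part (ii) is a localized
statement for fixed $M$ of the kind given there.
Theorem~\ref{thm:stability} further replaces~\eqref{eq:smallgain} by a
condition that is necessary as well as sufficient.
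\end{remark}

\subsection{Explicit Sample Requirement}

A large state requires very many rollouts, but it is very rare. Both effects
are exponential in the squared state, and the following number compares them.
For Schur $\cA$, with $\Pi$ from~\eqref{eq:lyap}, define
\[
\Theta:=\lambda_{\max}(\cC\Pi\cC^\top).
\]
Thus $\Theta<1$ says that the stationary covariance of $\mu_k$, in the
infinite-sample loop with $b_k=0$, is strictly smaller than $\Sigma$. We also
put
\[
\Lambda:=\sum_{j\ge0}\|\cC\cA^j\cB\Sigma_*^{1/2}\| .
\]

\begin{definition}[Sublinear Error]
A rule has \emph{sublinear error} if for each $\varepsilon>0$ there is
$C_\varepsilon<\infty$ such that
$\E[\|e_k\|\mid\cF_k]\le\varepsilon\|\zeta_k\|+C_\varepsilon$ almost surely
for all $k$.
\end{definition}

Every certified rule has sublinear error, by~\eqref{eq:second}.

\begin{theorem}[Threshold for the Mean Sample Count]\label{thm:budget}
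Suppose Assumptions~\ref{ass:noise} and~\ref{ass:warm} hold and $\cA$ is
Schur. Let $\zeta_0$ be arbitrary.

\textbf{(i) Below the threshold.} If $\Theta<1$, $r\ge1$, and
\begin{equation}\label{eq:rstar}
r>\frac{60\Lambda^2}{(1-\sqrt\Theta)^2},
\end{equation}
then the earliest rule satisfies~\eqref{eq:main} and $\sup_k\E M_k<\infty$.

\textbf{(ii) Above the threshold.} If $\Theta>1$, then every rule with
sublinear error has $\E M_k=\infty$ for all sufficiently large $k$.
\end{theorem}

\begin{proof}
\emph{Proof of (i).}
By Lemma~\ref{lem:upper}, $\E M_k\le4D\,\E e^{X_k^2/2}$, where
\[
X_k=\|\cC\zeta_k\|+\sqrt{2\log\bigl(r(1+J(x_k,\bar U_k)/\lambda)\bigr)} .
\]
Since $J$ is quadratic, for every $\varepsilon>0$ the square root is at most
$\varepsilon\|\zeta_k\|$ plus a constant. Then~\eqref{eq:solution} gives
\begin{equation}\label{eq:Xk}
X_k\le C+\|\cC\eta_k\|+\varepsilon\|\eta_k\|
+\sum_{j<k}\Lambda_j\|\Sigma_*^{-1/2}e_{k-1-j}\|,
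\end{equation}
where $C$ does not depend on $k$ and
$\Lambda_j=\|\cC\cA^j\cB\Sigma_*^{1/2}\|
+\varepsilon\|\cA^j\cB\Sigma_*^{1/2}\|$.

Say that a family of nonnegative random variables $Y$ has \emph{scale}
$\varsigma$ if $\E e^{Y^2/(2s^2)}$ is bounded over the family for each
$s>\varsigma$. A constant has scale $0$. Since $\Pi_k\preceq\Pi$, the
families $\|\cC\eta_k\|$ and $\|\eta_k\|$ have scales $\sqrt\Theta$ and
$\|\Pi\|^{1/2}$.

For the sampling errors, take $\delta\in(0,1)$ and a finite $\delta$-net
$\mathcal V$ of the unit sphere in $\R^d$. Then
$(1-\delta)\|y\|\le\max_{\theta\in\mathcal V}\theta^\top y$ for all $y$,
so~\eqref{eq:tail} gives
\[
\Pb(\|\Sigma_*^{-1/2}e_j\|\ge t)\le15|\mathcal V|\,
e^{-r(1-\delta)^2t^2/120}.
\]
As $\delta$ is arbitrary, this family has scale $\sqrt{60/r}$.

If $0\le X\le\sum_ia_iY_i$, with $a_i\ge0$, $s_i>0$ and $\sum_ia_is_i\le1$,
then convexity gives $\E e^{X^2/2}\le\max_i\E e^{Y_i^2/(2s_i^2)}$. No
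independence is needed. In~\eqref{eq:Xk}, the weighted sum of the scales is
at most $\sqrt\Theta+\Lambda\sqrt{60/r}+O(\varepsilon)$, uniformly in $k$.
By~\eqref{eq:rstar} this is below $1$ for small $\varepsilon$. Taking the
$s_i$ slightly above the four scales gives $\sup_k\E e^{X_k^2/2}<\infty$.

\emph{Proof of (ii).}
For all large $k$, $\lambda_{\max}(\cC\Pi_k\cC^\top)>1$. Fix such a $k$ and
suppose $\E M_k<\infty$. Let $g\sim\cN(0,I_{nk})$ stack the vectors
$\Sigma_w^{-1/2}w_j$ for $j<k$. Then $\cC\eta_k=Wg$ for a matrix $W$ with
$\|W\|>1$.

The disturbances $w_j,w_{j+1},\dots$ are independent of $\cF_j$ and the
samples of time $j$. Hence
$\E[\|e_j\|\mid\cF_j,g]=\E[\|e_j\|\mid\cF_j]$, and
\[
\E[\|e_j\|\mid g]\le\varepsilon\,\E[\|\zeta_j\|\mid g]+C_\varepsilon,
\qquad j\le k .
\]
With $\varepsilon=1$, induction in~\eqref{eq:loop} gives
$\E[\|\zeta_j\|\mid g]\le C(1+\|g\|)$ for $j\le k$. Since $\varepsilon$ is
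arbitrary, $\E[\|e_j\|\mid g]=o(\|g\|)$ as $\|g\|\to\infty$, outside a null
set. By~\eqref{eq:loop} and~\eqref{eq:solution},
\[
\Sigma^{-1/2}\E[\hat\mu_k\mid g]=Wg+o(\|g\|).
\]
Take a narrow open cone around a top right singular vector of $W$. For all
large $g$ in this cone, the right side has norm at least $\|g\|$.
Lemma~\ref{lem:lower} then gives $\E[M_k\mid g]\ge e^{\|g\|^2/2}$ on a set of
infinite Lebesgue measure. Integrating against the Gaussian density yields
$\E M_k=\infty$, a contradiction.
\end{proof}

\begin{corollary}[Every Stabilizable Plant]\label{cor:all}
Suppose Assumptions~\ref{ass:noise}--\ref{ass:dare} hold with
$\Sigma=\sigma^2\Sigma_1$, all data other than $\sigma$ and $r$ being fixed.
For all sufficiently large $\sigma$ and all $r\ge1$, the earliest rule
satisfies~\eqref{eq:main}, has $\sup_k\E M_k<\infty$, and achieves
\[
\limsup_{T\to\infty}\frac1T\sum_{k<T}\E\bigl[\|x_k\|_Q^2+\|u_k\|_R^2\bigr]
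\le\tr(P\Sigma_w)+\frac{529\lambda m}{r}+O(\sigma^{-4}).
\]
Here $\tr(P\Sigma_w)$ is the optimal LQR average cost.
\end{corollary}

\begin{proof}
We have $I-G=\Sigma_*\Sigma^{-1}=O(\sigma^{-2})$. As
in~\cite[Theorem~2]{ito2026}, $\cA$ therefore tends to a block triangular
matrix with diagonal blocks $A_{\mathrm{cl}}$ and $0$. So
$\|\cA^j\|\le c\rho^j$ with $\rho<1$, uniformly for large $\sigma$. Since
$\cC=O(\sigma^{-1})$ and $\Sigma_*\preceq\Gamma$, both $\Theta$ and $\Lambda$
tend to $0$. Theorem~\ref{thm:budget}(i) then applies for every $r\ge1$.

By~\eqref{eq:bellman}, the expected stage cost equals
\[
\E V(x_k)-\E V(x_{k+1})+\tr(P\Sigma_w)+\E\|u_k+Kx_k\|_{\tilde R}^2,
\]
where $u_k+Kx_k=S_0e_k+S_0(I-G)(\bar U_k-\Xi x_k)$. The first summand
satisfies~\eqref{eq:inputerror}, whose proof used neither $L=0$
nor~\eqref{eq:smallgain}. By~\eqref{eq:main}, the $L^2$ norm of the second
has limit superior $O(\sigma^{-2})$. Use $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$
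and average over $k$.
\end{proof}

\subsection{A Limit for All Sample Rules}

Theorem~\ref{thm:budget}(ii) concerns rules that follow the infinite-sample
update. A rule might save samples by giving up that accuracy and still
stabilize the plant. The next result covers such rules too.

\begin{theorem}[Exploration Required by an Unstable Pole]\label{thm:pole}
Suppose Assumptions~\ref{ass:noise} and~\ref{ass:warm} hold. Let
$\phi^\top A=a\phi^\top$ with $\phi\in\R^n\setminus\{0\}$, where $a$ is real,
$|a|>1$, and $a$ is not an eigenvalue of $L$. Put
$q^\top=\phi^\top BS_0(I-L/a)^{-1}$.

\textbf{(i) Necessity.} Suppose that, for some cost weights, temperature and
initial condition, a rule achieves $\sup_k\E\|\zeta_k\|<\infty$ with $\E M_k$
finite and growing at most exponentially in $k$. Then
\begin{equation}\label{eq:snr}
q^\top\Sigma q\ \ge\ (a^2-1)\,\phi^\top\Sigma_w\phi .
\end{equation}

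\textbf{(ii) Sufficiency.} Suppose that $a$ is algebraically simple, all
other eigenvalues of $A$ lie in the open unit disk, the shift warm start is
used, and~\eqref{eq:snr} is strict. Then there are $Q,P\succeq0$, $R\succ0$,
$\lambda>0$ and $r\ge1$ such that $\cA$ is Schur and the earliest rule
satisfies~\eqref{eq:main} and $\sup_k\E M_k<\infty$ for every $\zeta_0$.
\end{theorem}

\begin{proof}
Let $\chi_k=\phi^\top x_k+q^\top\bar U_k/a$ and
$\sigma_\phi^2=\phi^\top\Sigma_w\phi$. The variables
$g_k=\phi^\top w_k/\sigma_\phi$ are i.i.d.\ standard normal. Since
$\phi^\top BS_0+q^\top L/a=q^\top$,
\begin{equation}\label{eq:mode}
\chi_{k+1}=a\chi_k+q^\top\hat\mu_k+\sigma_\phi g_k+q^\top b_k/a .
\end{equation}

\emph{Proof of (i).}
Fix $T\ge1$, and let $\cG=\sigma(g_0,\dots,g_{T-1})$ and
$m_j=\E[M_j\mid\cG]\ge1$. Since $M_j$ does not depend on present or future
disturbances, $m_j$ is a function of $(g_i)_{i<j\wedge T}$ alone.
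From~\eqref{eq:mode},
\[
a^{-k}\chi_{k+1}=a\chi_0+\sum_{j\le k}a^{-j}
\bigl(q^\top\hat\mu_j+\sigma_\phi g_j+q^\top b_j/a\bigr),
\]
and the left side tends to $0$ in $L^1$. Condition on $\cG$, apply
Lemma~\ref{lem:lower}, and let $k\to\infty$. For a constant $C$, almost
surely
\begin{equation}\label{eq:balance}
\sigma_\phi\sum_{j<T}a^{-j}g_j\le
C+\|q\|_\Sigma\sum_{j\ge0}|a|^{-j}\sqrt{2\log m_j}.
\end{equation}

We test this inequality on disturbances that grow at the rate of the pole.
For $t>0$, let $\E_t$ denote expectation when $g_0,\dots,g_{T-1}$ are
independent with $g_i\sim\cN(ta^i,1)$. This law is equivalent to the original
one, so~\eqref{eq:balance} still holds almost surely. Let $f_j$ be the
likelihood ratio of the new law to the old one for $(g_i)_{i<j\wedge T}$.
Jensen's inequality gives
$\E_t\log(m_j/f_j)\le\log\E_t[m_j/f_j]=\log\E M_j$. Therefore
\[
\E_t\log m_j\le\log\E M_j+\frac{t^2}{2}\sum_{i<j\wedge T}a^{2i}
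\le\log\E M_j+\frac{t^2a^{2(j\wedge T)}}{2(a^2-1)} .
\]
Apply $\E_t$ to~\eqref{eq:balance}, and use concavity and subadditivity of
the square root:
\[
\sigma_\phi tT\le C+\|q\|_\Sigma\sum_{j\ge0}|a|^{-j}\sqrt{2\log\E M_j}
+\frac{t\,\|q\|_\Sigma}{\sqrt{a^2-1}}\Bigl(T+\frac{|a|}{|a|-1}\Bigr).
\]
The series converges by the growth hypothesis. Divide by $tT$, let
$t\to\infty$, and then let $T\to\infty$. This gives~\eqref{eq:snr}.

\emph{Proof of (ii).}
For the shift, $q^\top U=\sum_{i<N}a^{-i}\phi^\top Bu_i$, and hence
$\phi^\top\hat x_N=a^{N-1}(a\phi^\top x+q^\top U)$. Choose
\[
Q=0,\qquad R=\varepsilon I,\qquad P=a^{-2(N-1)}\phi\phi^\top,\qquad
\lambda=\frac{2\|q\|_\Sigma^2}{a^2-1}.
\]
The formula
$\mu=-(\frac\lambda2\Sigma^{-1}+H)^{-1}(H\bar U+F^\top x)$ shows that $\cA$
and $\cC$ extend continuously to $\varepsilon=0$. At $\varepsilon=0$ we have
$J(x,\bar U+\cE)=(a\chi+q^\top\cE)^2$ with
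$\chi=\phi^\top x+q^\top\bar U/a$, so
\[
\mu=-\frac{a\chi\,\Sigma q}{\|q\|_\Sigma^2+\lambda/2}
=-\Bigl(a-\frac1a\Bigr)\frac{\chi\,\Sigma q}{\|q\|_\Sigma^2}.
\]
In the infinite-sample loop, \eqref{eq:mode} becomes
$\chi_{k+1}=\chi_k/a+\sigma_\phi g_k$. The hyperplane $\chi=0$ is thus
invariant under $\cA$. On it $\mu=0$, so $\cA$ agrees there with
$\bigl(\begin{smallmatrix}A&BS_0\\0&L\end{smallmatrix}\bigr)$. The
eigenvalues of $\cA$ are therefore $1/a$, the eigenvalues of $A$ other than
$a$, and those of the nilpotent matrix $L$. Hence $\cA$ is Schur.

The stationary variance of $\chi_k$ is $\sigma_\phi^2/(1-a^{-2})$, so
\[
\Theta=\frac{(a-1/a)^2}{\|q\|_\Sigma^2}\cdot\frac{\sigma_\phi^2}{1-a^{-2}}
=\frac{(a^2-1)\sigma_\phi^2}{\|q\|_\Sigma^2}<1 .
\]
Both properties persist for small $\varepsilon>0$. Choose $r\ge1$
satisfying~\eqref{eq:rstar} and apply Theorem~\ref{thm:budget}(i).
\end{proof}

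\begin{remark}[Hard Limits on the Count]
If $M_k$ had a deterministic bound, the right side of~\eqref{eq:balance}
would be bounded, while the left side is Gaussian. For these plants an
unbounded count is therefore unavoidable in an all-time result. Under
Theorem~\ref{thm:budget}(i), Markov's inequality shows that a hardware limit
of $M$ rollouts is exceeded within $T$ steps with probability at most
$T\sup_k\E M_k/M$.
\end{remark}

% -----------------------------------------------------------------------
\section{Worked Examples}
% -----------------------------------------------------------------------

The values below are evaluations of the formulas above. No simulations are
reported.

\textbf{Double integrator.}
Take the plant and cost of~\cite{yoon2026lti}:
$A=\bigl(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\bigr)$,
$B=(0,1)^\top$, $Q=I_2$, $R=0.1$, and the DARE terminal cost. We use $N=1$,
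$\lambda=\Sigma=1$, $\bar U_k=0$ and $\Sigma_w=\sigma_w^2I_2$. Then
$G\approx0.856$, and the infinite-sample gain is $GK\approx(0.496,\,1.324)$.
The small-gain condition~\eqref{eq:smallgain} fails, since its two sides are
about $3.7$ and $0.5$. However, $\cA$ has spectral radius about $0.415$, so
Theorem~\ref{thm:stability} gives global practical stability at that rate.
Moreover $\Theta\approx2.13\,\sigma_w^2$, which places the threshold of
Theorem~\ref{thm:budget} at $\sigma_w\approx0.68$.

\textbf{Scalar unstable plant.}
Let $x_{k+1}=2x_k+u_k+w_k$, with $\Sigma_w=\sigma_w^2$, $\Sigma=\sigma^2I_N$
and the shift warm start. Condition~\eqref{eq:snr} reads
\[
\sigma^2\ge\frac{9\,\sigma_w^2}{4(1-4^{-N})}.
\]
Below this value, no cost weights, temperature or rule stabilize the loop with
a bounded mean count. Above it, the earliest rule does so with the design of
Theorem~\ref{thm:pole}(ii).

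% -----------------------------------------------------------------------
\section{Conclusion}
% -----------------------------------------------------------------------

For unconstrained LTI plants with quadratic cost and Gaussian noise, one test
on the observed rollout costs makes the MPPI sampling error uniformly small
over the whole state space. The sampled loop is then globally practically
stable in mean square, with exponential decay, exactly when the
infinite-sample matrix is Schur. Among rules with sublinear error, the value
$\Theta=1$ separates the cases in which a bounded mean sample count is
attainable from those in which it is not. For a single unstable pole, with
the other poles stable and the shift warm start, \eqref{eq:snr} is the
corresponding boundary over all rules and quadratic cost designs.

% -----------------------------------------------------------------------
\section{Future Work}
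% -----------------------------------------------------------------------

First, we do not settle the boundary cases, namely $\Theta=1$ and equality
in~\eqref{eq:snr}. The exact limit over all rules also remains open for
plants with several unstable poles, and for designs restricted to the DARE
terminal cost.

Second, the numerical constants in Lemma~\ref{lem:error} have not been
optimized, and the factor $D$ in Lemma~\ref{lem:upper} can grow exponentially
with the horizon. A bounded mean count may therefore still be large.

Third, the shift inequality~\eqref{eq:shift} uses that the tilted law is
Gaussian. Constrained or nonlinear problems would need a replacement for that
step.

\end{document}
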